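# Peak Flatness and the $L_{2+}$ Induced Norm of Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{2+}$ induced norm, that is, the $L_2$ gain over nonnegative inputs, is at least $1/\sqrt2$ times the standard $L_2$ gain. This paper asks what keeps a given single-input system away from this uniform infimum. One known cause is gain at the even harmonics of the peak frequency. We find a second cause, flatness of the peak, and show that its critical exponent is three.

In the first part, for gain plots that are unimodal on a fixed band around the peak, we bound the distance to the infimum from both sides by one frequency integral, up to absolute constants in the test and a stopband term. In the second part, we show that the largest fraction of the energy of a nonnegative signal in a band of relative half-width $\delta$ is $1/2+\Theta(\delta^3)$. We also find the exact order of the distance for narrow Butterworth band-pass filters; it is smallest for prototype order three. Finally, for scalar systems with a regular gain plot, we give necessary and sufficient conditions for some cascade power to attain the infimum.

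## 1 Introduction

The $L_{2+}$ induced norm $\|G\|_{2+}$ arises in the small-gain analysis of feedback loops whose nonlinearities have nonnegative outputs, such as recurrent networks of rectified linear units [2]. Upper bounds based on positive filters and semidefinite programming problems (SDPs) are available [1, 3].

In the opposite direction, Ebihara et al. [1] proved that $\|G\|_{2+}\ge\|G\|_2/\sqrt2$, with equality for $G^\star(s)=1-e^{-Ls}$. They sharpened this bound for each system by injecting a half-wave rectified sinusoid. Half of the power of this input lies at its fundamental frequency, and the rest lies at the even harmonics, including zero. A single-input system can therefore attain the infimum only if it blocks all even harmonics of its peak frequency.

This suggests that these harmonics are the only obstacle. If so, an ideal narrow band-pass filter would attain the infimum, and more selective filters would come closer to it. We show that both expectations are false. Two nearby tones produce a beat, and each null of the beat makes the positive and negative parts of the signal slightly unequal. Rectification exploits this imbalance, which is cubic in the spacing of the tones. A sufficiently flat peak loses too little gain to offset it.

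We first turn this mechanism into a two-sided integral test for unimodal peaks (Problem 1). We then apply the test to narrow-band filters (Problem 2). Lastly, we examine exact attainment (Problem 3). Subsection 2.4 compares the results with earlier work.

## 2 Preliminaries and Problem Settings

### 2.1 Notation

Signals are real and defined on $\mathbb R$ unless stated otherwise. We write $\|f\|$ for the $L_2$ norm, $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$, and $f_\pm=\max(\pm f,0)$. For an even weight $h:\mathbb R\to[0,\infty]$, we put
$$\|f\|_h^2:=\frac1{2\pi}\int h|\hat f|^2\,d\omega,\qquad \mathcal A(f):=\int f|f|\,dt=\|f_+\|^2-\|f_-\|^2,$$
with the conventions $\infty\cdot0=0$ and $1/0=\infty$. The distance from $\omega$ to the nearest odd integer is $d(\omega)\in[0,1]$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

We fix a nonnegative Schwartz function $\chi$ with $\|\chi\|=1$ and compactly supported $\hat\chi$, and set $\chi_R(t):=R^{-1/2}\chi(t/R)$.

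### 2.2 Preliminaries on the $L_{2+}$ Induced Norm

Let $G\ne0$ be a real, single-input, linear time-invariant system with bounded frequency response. It may be infinite-dimensional or noncausal. We normalize $\|G\|_2=1$ and put $M(\omega):=|G(j\omega)|_2^2$, so that
$$\|G\|_{2+}=\sup\{\|w\|_M:\ w\ge0,\ \|w\|=1\}.$$
For causal systems, time invariance shows that this agrees with the definition on $[0,\infty)$ in [1]. The distance to the uniform infimum is measured by the *gap*
$$\Delta(G):=2\|G\|_{2+}^2-1\in[0,1],$$
which does not change under time scaling.

For continuous $M$, a *peak* is a frequency $\omega^\star\ge0$ with $M(\omega^\star)=1$. The half-wave lower bound of [1, Section 5], with all harmonics retained, is $\|G\|_{2+}\ge\upsilon(G)$, where
$$2\upsilon(G)^2=\sup_{\omega>0}\Big[\frac8{\pi^2}M(0)+M(\omega)+\sum_{m\ge1}a_m^2M(2m\omega)\Big].\tag{1}$$
Here $a_m=4/(\pi(4m^2-1))$ and $\sum a_m^2=1-8/\pi^2$. Thus $\Delta(G)=0$ forces, at each peak, the interpolation constraints
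$$M(2m\omega^\star)=0\qquad(m=0,1,2,\dots).\tag{2}$$

### 2.3 Problem Settings

**Problem 1 (Gap Estimation).** Estimate $\Delta(G)$ from above and below in terms of the gain plot.

**Problem 2 (Narrow-Band Analysis).** Find the order of $\Delta(G)$ for band-pass filters as their bandwidth tends to zero.

**Problem 3 (Attainment).** Determine what is needed, beyond (2), for $\Delta(G)=0$.

### 2.4 Novel Aspects Over Earlier Work

The closest results are the bound (1), the constraints (2), and the SDP bounds of [1, 3]. We go beyond them in three respects.

1. Theorem 1 gives matching upper and lower tests for the gap that do not involve any optimization.
2. Theorems 2 and 3 give exact orders. For Butterworth filters of prototype order at least four, neither (1) nor the SDP bound with any positive filter has the correct order (Proposition 1).
3. Theorems 4 and 5 supply the conditions missing from (2).

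The exponent three is related to a known threshold in analysis. For positive $s$, the map $f\mapsto|f|$ is bounded on $H^s(\mathbb R)$ exactly when $s<3/2$ [5, 6], and the limiting case is treated in [7, 8]. Appendix A borrows two ideas from that literature: controlling slopes at sign changes by 2-variation, and Peetre's dyadic estimate of this variation [9]. The Fourier analysis of rectified two-tone signals goes back to Bennett [4].

## 3 Main Results for Gap Estimation Problem

### 3.1 Reduction to a Weighted Inequality

We begin by removing the sign constraint.

**Lemma 1.** *Let $M:\mathbb R\to[0,1]$ be even and measurable, let $\varepsilon\ge0$, and put $h_\varepsilon:=(1+\varepsilon)/M-1$. The following are equivalent.*

1. *$2\|w\|_M^2\le(1+\varepsilon)\|w\|^2$ for all nonnegative $w\in L_2$.*
2. *$\|\,|f|\,\|_M\le\|f\|_{1+\varepsilon-M}$ for all $f\in L_2$.*
3. *$|\mathcal A(f)|\le\|f\|_{h_\varepsilon}^2$ for all $f\in L_2$.*

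*Proof.* The parallelogram law gives $\|f\|_M^2+\|\,|f|\,\|_M^2=2\|f_+\|_M^2+2\|f_-\|_M^2$. Hence 1 implies 2. The converse follows by taking $f\ge0$.

Let $K$ be the self-adjoint Fourier multiplier with symbol $\sqrt M$. Taking suprema over unit vectors, we have
$$\sup_{w\ge0}\|Kw\|=\sup_{w\ge0,\ y}\langle w,Ky\rangle=\sup_y\|(Ky)_+\|.$$
The least norm of a solution of $Ky=f$ is $\|f\|_{1/M}$, which is infinite if there is no solution. Therefore 1 is equivalent to $2\|f_+\|^2\le(1+\varepsilon)\|f\|_{1/M}^2$ for all $f$. Since $2\|f_+\|^2=\|f\|^2+\mathcal A(f)$ and $\mathcal A$ is odd, this is 3. ∎

The next two lemmas estimate $\mathcal A$ from above and below. They are proved in Appendices A and B. Put $T(\omega):=\tan^4(\pi d(\omega)/2)$. By convexity of the tangent,
$$T(\omega)\le16\,d(\omega)^4\quad\text{if }d(\omega)\le1/2.\tag{3}$$

**Lemma 2.** *Let $f\in L_2$.*

*(a) Let $k:(0,1]\to(0,\infty]$ be nondecreasing, with $J:=\int_0^1\xi^2/k(\xi)\,d\xi<\infty$. If $\|f\|_{k\circ d}<\infty$, then*
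$$|\mathcal A(f)|\le3\|f\|_T^2+851\,J\,\|f\|_{k\circ d}^2.$$

*(b) If $0<\delta\le1/2$ and $\hat f$ vanishes where $d(\omega)>\delta$, then*
$$|\mathcal A(f)|\le\Big[16\delta^4+\big(4\delta^2+\tfrac12(\pi\delta)^{3/2}\big)^2\Big]\|f\|^2.$$

For later use, note that the monotonicity of $k$ in (a) implies
$$\xi^3\le3Jk(\xi)\quad\text{whenever }k(\xi)<\infty.\tag{4}$$

**Lemma 3.** *Let the even weight $h$ be nonincreasing on $[1/2,1]$ and nondecreasing on $[1,3/2]$. If $\int_{1/2}^{3/2}(\omega-1)^2/h(\omega)\,d\omega\ge2\cdot10^5$, then $|\mathcal A(f)|>\|f\|_h^2$ for some $f\in L_2$.*

### 3.2 A Two-Sided Integral Test

We scale time so that the peak is at $\omega=1$.

**Theorem 1.** *Suppose that $M$ is nondecreasing on $[1/2,1]$ and nonincreasing on $[1,3/2]$. Let $\beta$ be the essential supremum of $M$ on $[0,\infty)\setminus[1/2,3/2]$. For $\varepsilon\ge0$, define*
$$I(\varepsilon):=\int_{1/2}^{3/2}\frac{(\omega-1)^2M(\omega)}{1+\varepsilon-M(\omega)}\,d\omega\in[0,\infty].$$

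*(a) If $I(\varepsilon)\ge2\cdot10^5$, then $\Delta(G)>\varepsilon$.*

*(b) If $I(\varepsilon)\le10^{-3}$, then $\Delta(G)\le\varepsilon+2\beta$.*

*Proof.* The integrand is $(\omega-1)^2/h_\varepsilon(\omega)$, so (a) follows from Lemmas 1 and 3.

For (b), let $M_0$ equal $M$ for $1/2\le|\omega|\le3/2$ and zero elsewhere. Put $h:=(1+\varepsilon)/M_0-1$ and $k(\xi):=\min\{h(1-\xi),h(1+\xi)\}$. Then $k$ is nondecreasing and $J\le I(\varepsilon)$. In particular, $k$ is positive.

If $\|f\|_h<\infty$, then $\hat f$ is supported in $1/2\le|\omega|\le3/2$ and $\|f\|_{k\circ d}\le\|f\|_h$. On this band $3T\le24d^3$ by (3), so (4) gives $3\|f\|_T^2\le72J\|f\|_{k\circ d}^2$. Lemma 2(a) now yields
$$|\mathcal A(f)|\le923J\|f\|_h^2\le\|f\|_h^2.$$
By Lemma 1, $2\|w\|_{M_0}^2\le(1+\varepsilon)\|w\|^2$ for $w\ge0$. Since $M\le M_0+\beta$, (b) follows. ∎

**Remark 1.** The two constants have not been optimized. What matters below is that they are independent of $G$ and $\varepsilon$.

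## 4 Main Results for Narrow-Band Analysis Problem

### 4.1 The Ideal Band-Pass Filter

Let $G_\delta$ have gain one for $1-\delta\le|\omega|\le1+\delta$ and zero elsewhere. Then $(1+\Delta(G_\delta))/2$ is the supremum of the fraction of energy that a nonnegative signal can place in this band. For $\delta<1/3$, the filter blocks every even harmonic of every frequency in its passband. Its gap is nevertheless positive.

**Theorem 2.** *We have*
$$1+\frac{\pi^2}3\le\liminf_{\delta\to0}\frac{\Delta(G_\delta)}{\delta^3}\le\limsup_{\delta\to0}\frac{\Delta(G_\delta)}{\delta^3}\le\frac{\pi^3}4 .$$

*Proof.* By Lemma 1, $\Delta(G_\delta)$ is the supremum of $|\mathcal A(f)|/\|f\|^2$ over nonzero $f$ with spectrum in the band. The upper bound is then Lemma 2(b).

For the lower bound, let $N$ be the least odd integer exceeding $1/\delta$, and put $F(t):=\sin(t/N)\sin t$. For large $R$, the spectrum of $F\chi_R$ lies in the band. As $R\to\infty$, the quantities $\mathcal A(F\chi_R)$ and $\|F\chi_R\|^2$ tend to the means of $F|F|$ and $F^2$. From
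$$\sin x\,|\sin x|=\sum_{m\ge1\text{ odd}}b_m\sin mx,\qquad b_m=\frac8{\pi m(4-m^2)},$$
these means are $\frac12\sum b_mb_{mN}$ and $\frac14$. Hence $\Delta(G_\delta)\ge2|\sum b_mb_{mN}|$. By dominated convergence,
$$\lim_{N\to\infty}2N^3\Big|\sum b_mb_{mN}\Big|=\frac{128}{\pi^2}\sum_{m\ge1\text{ odd}}\Big(\frac1{4m^4}+\frac1{16m^2}+\frac1{16(4-m^2)}\Big).$$
The three sums equal $\pi^4/384$, $\pi^2/128$ and $0$. The limit is thus $1+\pi^2/3$, and $N\delta\to1$. ∎

### 4.2 Butterworth Band-Pass Filters

Let $G_{n,\delta}$ be the Butterworth band-pass filter of prototype order $n$. This stable system has $2n$ states, and
$$M(\omega)=\frac1{1+x(\omega)^{2n}},\qquad x(\omega):=\frac{\omega-\omega^{-1}}{2\delta}.$$
Raising $n$ suppresses the harmonics but flattens the peak.

**Theorem 3.** *For each fixed $n$, as $\delta\to0$,*
$$\Delta(G_{n,\delta})\asymp\begin{cases}\delta^{2n}&(n=1,2,3),\\ \delta^{6n/(2n-3)}&(n\ge3).\end{cases}$$

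*Proof.* Theorem 1 applies with $\beta\asymp\delta^{2n}$. Taking $\omega=1$ in (1) gives
$$\Delta(G_{n,\delta})\ge a_1^2M(2)\asymp\delta^{2n}.\tag{5}$$
We have $h_\varepsilon=\varepsilon+(1+\varepsilon)x^{2n}$ and, on $[1/2,3/2]$,
$$\frac{5|\omega-1|}{6\delta}\le|x(\omega)|\le\frac{3|\omega-1|}{2\delta}.\tag{6}$$
If $n=1$, then $I(0)=O(\delta^2)$, so $\Delta(G_{1,\delta})\le2\beta$ for small $\delta$.

If $n\ge2$, the substitution $\xi=\delta\varepsilon^{1/(2n)}y$ shows that, uniformly for $0<\varepsilon\le1$ and $\delta\le1/2$,
$$I(\varepsilon)\asymp\int_0^{1/2}\frac{\xi^2\,d\xi}{\varepsilon+(\xi/\delta)^{2n}}\asymp\delta^3\varepsilon^{-(2n-3)/(2n)}.$$
Apply Theorem 1 with $\varepsilon$ equal to a small, and then a large, multiple of $\delta^{6n/(2n-3)}$. We obtain constants $c,C>0$ such that
$$c\,\delta^{6n/(2n-3)}\le\Delta(G_{n,\delta})\le C\big(\delta^{6n/(2n-3)}+\delta^{2n}\big).$$
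Together with (5), this proves the claim. ∎

### 4.3 Comparison with the Existing Bounds

Let $\bar\gamma(G)$ be the infimum, over all positive filters, of the SDP upper bounds in [1, Section 3]. The multiplier in these SDPs is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. The following result is proved in Appendix C.

**Proposition 1.** *For each fixed $n$, $2\upsilon(G_{n,\delta})^2-1\asymp\delta^{2n}$ as $\delta\to0$. If $n\ge2$, there is $c_n>0$ such that $2\bar\gamma(G_{n,\delta})^2-1\ge c_n\delta^{2n/(n-1)}$ for small $\delta$.*

The exponents of $\delta$ compare as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Half-wave lower bound | 4 | 6 | 8 | 10 | 12 | $\infty$ |
| True gap | 4 | 6 | 24/5 | 30/7 | 4 | 3 |
| SDP upper bound (at most) | 4 | 3 | 8/3 | 5/2 | 12/5 | 2 |

For $n\ge4$, both existing bounds miss the gap by factors that diverge as $\delta\to0$.

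## 5 Main Results for Attainment Problem

### 5.1 Necessary Conditions

The next theorem needs no monotonicity assumption. Its proof is in Appendix D.

**Theorem 4.** *Suppose that $M$ is continuous and has a peak. If $\Delta(G)=0$, then the following hold.*

**(C1)** *There is $\omega_0>0$ such that every peak is an odd multiple of $\omega_0$, and $M$ vanishes at every even multiple of $\omega_0$.*

**(C2)** *For every peak $\omega^\star$, there is $r>0$ such that*
$$\int_{\omega^\star-r}^{\omega^\star+r}\frac{(\omega-\omega^\star)^2}{1-M(\omega)}\,d\omega<\infty.$$

If $1-M(\omega)\asymp|\omega-\omega^\star|^\alpha$ near a peak, the integral converges exactly when $\alpha<3$.

### 5.2 Sufficiency for Cascade Connections

Conditions (C1) and (C2) are unchanged when $M$ is replaced by $M^n$, since $1-M\le1-M^n\le n(1-M)$. Attainment lacks this invariance. For example, $M=|\sin(\pi\omega/2)|$ has a positive gap, because short pulses give an energy ratio tending to its mean $2/\pi>1/2$. Yet $M^2$ is the squared gain of $G^\star/2$ with $L=\pi$. The appropriate converse therefore concerns the cascades $G^n$.

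**Theorem 5.** *Let $G$ have one input and one output. Suppose that*

- *$M$ is uniformly Hölder continuous;*
- *$M$ is periodic, or $\limsup_{\omega\to\infty}M(\omega)<1$;*
- *$M$ is monotone on a left and on a right neighborhood of each peak.*

*Then $\Delta(G^n)=0$ for some $n$ if and only if (C1) and (C2) hold. In that case, $\Delta(G^n)=0$ for all sufficiently large $n$.*

*Proof.* The assumptions guarantee a peak. Necessity follows from Theorem 4 applied to $G^n$.

For sufficiency, scale time so that $\omega_0=1$. The peaks are odd integers, so there are finitely many of them, modulo the period in the periodic case. Choose $r\in(0,1/2)$ such that monotonicity and (C2) hold within distance $r$ of each peak. Outside these neighborhoods and their reflections, $1-M\ge c$ for some $c>0$. Define
$$k(\xi):=\min\Big\{c,\ \min_{\omega^\star,\,\pm}\big[1-M\big(\omega^\star\pm\min(\xi,r)\big)\big]\Big\}.$$
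This function is positive and nondecreasing on $(0,1]$. It satisfies $k\circ d\le1-M$, and $J<\infty$ by (C2). By Lemmas 1 and 2(a), it remains to show that, for large $n$,
$$H:=3T+851J\,(k\circ d)\le M^{-n}-1\quad\text{a.e.}\tag{7}$$

By (C1) and Hölder continuity, there are $a>0$ and $r'\in(0,1/2)$ such that $M\le(1-d)^a$ wherever $1-d\le r'$. On this set, $H+1\le C(1-d)^{-4}$ for some $C$. Hence (7) holds there for all large $n$.

Where $1-d>r'$, the weight $T$ is bounded by a constant multiple of $d^3$. Thus (4) gives $H\le C'(1-M)$ for some $C'$. Since $M^{-n}-1\ge n(1-M)$, (7) holds there for $n\ge C'$. ∎

**Remark 2.** Theorem 5 covers impulse responses $g$ with $\int_0^\infty e^{ct}|g(t)|dt<\infty$ for some $c>0$. It also covers finite linear combinations of commensurate delays. In both cases $M$ is real analytic, and (C2) says that $M''(\omega^\star)<0$ at every peak.

### 5.3 Example

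The system $G^\star/2$ is the Haar high-pass filter. The next filter in the Daubechies family [10] is
$$G(s)=\tfrac18\,(1-e^{-Ls})^2\big(\sqrt3+1+(\sqrt3-1)e^{-Ls}\big).$$
Its squared gain is $M=1-3c^4+2c^6$, where $c=\cos(L\omega/2)$. This gain has the same peaks and zeros as that of $G^\star/2$, so (2) and (C1) hold. However, $1-M$ vanishes to fourth order at each peak, and (C2) fails. Neither this causal stable system nor any of its powers attains the uniform infimum.

## 6 Conclusion

We showed that a flat peak keeps a single-input system away from the uniform infimum of $\|G\|_{2+}/\|G\|_2$, even if all even harmonics are blocked. For unimodal peaks, one integral measures this effect (Theorem 1), and it yields exact orders for narrow-band filters (Theorems 2 and 3). For regular scalar systems, harmonic structure and flatness together decide whether some cascade power attains the infimum (Theorems 4 and 5).

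We have not proved that the ratio in Theorem 2 converges, nor characterized attainment for a prescribed cascade length. These questions and the multi-input case are left for future study.

## Appendix A: Proof of Lemma 2

We may assume $\|f\|_T<\infty$. Define $g$ by $\hat g=\cot^2(\pi\omega/2)\hat f$, so that $\|g\|=\|f\|_T$. Let $(Uf)(t):=f(t)+f(t+\pi)$. The symbol of $U$ has modulus at most $\pi d(\omega)$.

Put $\sigma(t):=1$ if $f(t)\ge0$ and $\sigma(t):=-1$ otherwise, and define
$$Z:=\{t:\sigma(t)=\sigma(t+\pi)\},\qquad X:=\|1_Z\,Uf\|.$$

**Step 1: Localization to $Z$.** Let $b:=(f+g)/4$. Comparing Fourier transforms gives $g(t)-f(t)=2b(t-\pi)+2b(t+\pi)$. We multiply by $\sigma(g+f)=4\sigma b$ and integrate to obtain
$$\mathcal A(f)=\int\sigma g^2\,dt-8\int\big(\sigma(t)+\sigma(t+\pi)\big)b(t)b(t+\pi)\,dt.$$
The last integrand vanishes outside $Z$. On $Z$ we have $|f(t)|+|f(t+\pi)|=|Uf(t)|$, and so
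$$16|b(t)b(t+\pi)|\le\tfrac14\big(|Uf(t)|+|g(t)|+|g(t+\pi)|\big)^2.$$
Minkowski's inequality yields
$$|\mathcal A(f)|\le\|g\|^2+\big(\|g\|+X/2\big)^2\le3\|g\|^2+X^2/2.\tag{8}$$

**Step 2: Alternation of signs.** For $\tau\in[0,\pi)$ and $m\in\mathbb Z$, put
$$e_m:=(-1)^mUf(\tau+m\pi),\qquad s_m:=(-1)^m\sigma(\tau+m\pi).$$
For almost every $\tau$, the sequence $e$ is in $\ell_2$. Let $Z_\tau:=\{m:\tau+m\pi\in Z\}$. Then $m\in Z_\tau$ exactly when $s_{m+1}=-s_m$, and in that case $e_m=s_m|e_m|$. Thus $e$ alternates in sign, weakly, along $Z_\tau$.

Define
$$V^2:=\sup_{m_0<\dots<m_p}\sum_{i=1}^p(e_{m_i}-e_{m_{i-1}})^2,\qquad Y:=\sum_m\big|e_{m+1}|e_{m+1}|-e_m|e_m|\big|.$$
Consider a finite run of consecutive elements of $Z_\tau$, together with two indices tending to $\pm\infty$, where $e_m\to0$. By alternation, each $e_m^2$ in the run is counted twice in either variation. Hence
$$2\sum_{m\in Z_\tau}e_m^2\le\min(V^2,Y).\tag{9}$$
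For real $x$ and $y$,
$$\tfrac12(x-y)^2\le\big|x|x|-y|y|\big|\le(|x|+|y|)\,|x-y|.$$
Moreover, $|e_{m+1}-e_m|=|U^2f(\tau+m\pi)|$. By the triangle and Cauchy–Schwarz inequalities,
$$V^2\le2Y,\qquad\int_0^\pi Y\,d\tau\le2\|Uf\|\,\|U^2f\|.\tag{10}$$

**Step 3: Proof of (b).** By (9) and (10), $X^2\le\|Uf\|\,\|U^2f\|\le(\pi\delta)^3\|f\|^2$. By (3), $\|g\|\le4\delta^2\|f\|$. The first inequality in (8) gives (b).

**Step 4: Proof of (a).** The map $W(f):=(\int_0^\pi V^2d\tau)^{1/2}$ is a seminorm, and it is continuous on $L_2$ by (10). For $l\ge0$, let $f_l$ be the spectral restriction of $f$ to $2^{-l-1}<d(\omega)\le2^{-l}$. Then (10) gives $W(f_l)\le2(\pi2^{-l})^{3/2}\|f_l\|$. Using (9), subadditivity of $W$, and Cauchy–Schwarz, we get
$$\frac{X^2}2\le\frac{W(f)^2}4\le\pi^3\Big(\sum_l2^{-3l/2}\|f_l\|\Big)^2\le\pi^3\Big(\sum_l\frac{2^{-3l}}{k(2^{-l-1})}\Big)\|f\|_{k\circ d}^2.$$
Since $k$ is nondecreasing,
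$$\int_{2^{-l-2}}^{2^{-l-1}}\frac{\xi^2}{k(\xi)}\,d\xi\ge\frac7{192}\,\frac{2^{-3l}}{k(2^{-l-1})}.$$
The last sum is therefore at most $192J/7$. As $192\pi^3/7<851$, (a) follows from (8). ∎

## Appendix B: Proof of Lemma 3

Fix a sign so that the nondecreasing function $k(\xi):=h(1\pm\xi)$ satisfies $\int_0^{1/2}\xi^2/k\,d\xi\ge10^5$. Put $x_l:=2^{-l}$ for $l\ge2$. The integral over $[x_l,2x_l]$ is at most $\frac73x_l^3/k(x_l)$, so $\sum_lx_l^3/k(x_l)\ge\frac37\cdot10^5$.

Hence there is a finitely supported probability vector $(\theta_l)$ with
$$\sum_l\theta_l^2\,k(x_l)/x_l^3\le2.4\cdot10^{-5}.\tag{11}$$
Indeed, if some $k(x_l)$ is zero, use that index alone. Otherwise take $\theta_l$ proportional to $x_l^3/k(x_l)$ on a long enough finite range.

Let $\rho_l$ be the symmetric triangular probability density on $[x_l/4,x_l/2]$, for which $\|\rho_l'\|^2=2^{10}/x_l^3$. Put
$$\rho:=\sum_l\theta_l\rho_l,\qquad B(t):=\int e^{\pm j\xi t}\rho(\xi)\,d\xi,\qquad f_\phi(t):=\operatorname{Re}\big(tB(t)^2e^{j(t+\phi)}\big).$$
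Since $B(t)=O(t^{-2})$, we have $f_\phi\in L_2$.

**The weighted norm.** The support of $\rho*\rho$ lies in $[0,1/4]$, and
$$\|f_\phi\|_h^2=\pi\int k(\xi)\,|(\rho*\rho)'(\xi)|^2\,d\xi.$$
Write $\rho*\rho=\sum_l\theta_l\,\rho_l*\mu_l$, where $\mu_l:=\theta_l\rho_l+2\sum_{i>l}\theta_i\rho_i$ has mass at most two. The $l$th term is supported in $[x_l/4,x_l]$, and almost every point lies in at most two of these intervals. Young's inequality and (11) give
$$\|f_\phi\|_h^2\le2^{13}\pi\sum_l\theta_l^2\,k(x_l)/x_l^3<0.62\quad\text{for every }\phi.$$

**The imbalance.** The coefficient of $e^{j\phi}$ in the Fourier series of $\cos\phi\,|\cos\phi|$ is $4/(3\pi)$. Therefore
$$\frac1{2\pi}\int_0^{2\pi}\mathcal A(f_\phi)e^{-j\phi}d\phi=\frac4{3\pi}\int t|t|\,B(t)^3\,\overline{B(t)}\,e^{jt}\,dt.$$
Since $\rho$ is supported in $[0,1/8]$, we can write $B^3\bar Be^{jt}=\int e^{j\lambda t}d\nu(\lambda)$ for a probability measure $\nu$ on $[5/8,11/8]$. Uniformly on this interval,
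$$\lim_{s\downarrow0}\int t|t|\,e^{j\lambda t-s|t|}\,dt=-\frac{4j}{\lambda^3}.$$
It follows that
$$\sup_\phi|\mathcal A(f_\phi)|\ge\frac{16}{3\pi}\int\lambda^{-3}d\nu\ge\frac{16}{3\pi}\Big(\frac8{11}\Big)^3>0.65.$$
Thus some $f_\phi$ has the required property. ∎

## Appendix C: Proof of Proposition 1

Since $M(0)=0$, the bracket in (1) is at most $1+\beta$ for $\omega>3/4$. For $\omega\le3/4$, it is at most $M(3/4)+1-8/\pi^2$, which is below one for small $\delta$. Its value at $\omega=1$ is at least $1+a_1^2M(2)$. This proves the first assertion.

Next, let $\gamma$ be feasible in the SDP for a positive filter with transfer function $\Psi$. Let $Q$ be the entrywise nonnegative part of the multiplier. Evaluating the matrix inequality on the steady-state response to $e^{j\omega t}$ cancels the Lyapunov terms. Dropping the positive semidefinite part of the multiplier, we obtain
$$M(\omega)+\Psi(j\omega)^*Q\,\Psi(j\omega)\le\gamma^2\qquad(\omega\in\mathbb R).$$
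The impulse response of $\Psi$ is nonnegative, so the second term equals $\int\cos\omega t\,d\mu(t)$ for a finite measure $\mu\ge0$. Taking $\omega=0$ gives $\mu(\mathbb R)\le\gamma^2$.

Now average over $\omega\in[1-r,1+r]$, with $r\le1/2$. The average of $\cos\omega t$ is $\cos t\,\sin(rt)/(rt)$. It is nonnegative for $|t|\le\pi/2$. For other $t$, its modulus is at most $\sin(\pi r/2)/(\pi r/2)\le1-r^2/3$. With (6), we get
$$1-\Big(\frac{3r}{2\delta}\Big)^{2n}\le2\gamma^2\Big(1-\frac{r^2}6\Big).$$
Choose $r\asymp\delta^{n/(n-1)}$ such that $(3r/(2\delta))^{2n}=r^2/12$. Then $2\gamma^2-1\ge r^2/12$, whatever the filter. ∎

## Appendix D: Proof of Theorem 4

By Lemma 1, $\Delta(G)=0$ implies
$$\|\,|f|\,\|_M\le\|f\|_{1-M}\qquad(f\in L_2).\tag{12}$$

**Proof of (C1).** Let $F$ be uniformly almost periodic, with Fourier–Bohr coefficients $c_\lambda(F)$. For every bounded continuous weight $h$,
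$$\lim_{R\to\infty}\|F\chi_R\|_h^2=\sum_\lambda h(\lambda)|c_\lambda(F)|^2.$$
This is immediate for trigonometric polynomials, and it extends by uniform approximation.

Take peaks $\omega_1,\dots,\omega_p$, and put $v(t):=(\cos\omega_it,\sin\omega_it)_{i=1}^p$. This curve lies on a sphere in $\mathbb R^{2p}$. Applying (12) to $f=\langle u,v\rangle\chi_R$ and letting $R\to\infty$, we find that
$$M(\lambda)>0\ \Longrightarrow\ c_\lambda\big(|\langle u,v\rangle|\big)=0\quad\text{for all }u\in\mathbb R^{2p}.\tag{13}$$

We use the following classical fact: the functions $x\mapsto|\langle u,x\rangle|$ span a uniformly dense subspace of the even continuous functions on a sphere. It is the dual form of the injectivity of the cosine transform on even measures [11, Section 3.5].

Let $\lambda=\sum m_i\omega_i$, where the $m_i$ are integers with even sum. Then $\cos\lambda t$ is an even polynomial in $v(t)$. It is therefore a uniform limit of linear combinations of the functions $|\langle u,v(t)\rangle|$. Its coefficient at $\lambda$ is nonzero, so (13) forces $M(\lambda)=0$. In particular, zero is not a peak.

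These numbers $\lambda$, over all finite sets of peaks, form a nontrivial subgroup of $\mathbb R$. It is not dense, because $M$ is continuous and nonzero. It thus equals $2\omega_0\mathbb Z$ for some $\omega_0>0$. For each peak $\omega^\star$, the subgroup contains $2\omega^\star$ but not $\omega^\star$. This proves (C1).

**Proof of (C2).** Scale a peak to $\omega^\star=1$ and put $m(\xi):=1-M(1+\xi)$. Suppose that $\xi^2/m$ is not integrable on any neighborhood of zero. The same is then true of $1/m$.

If $q\ge0$ is finite almost everywhere and $\int_{-r}^r1/q=\infty$, then $\int q\rho^2$ can be made arbitrarily small by a bounded probability density $\rho$ on $[-r,r]$ that vanishes near zero. Indeed, take $\rho$ proportional to $1/(q+\eta)$ on $\eta\le|\xi|\le r$, and let $\eta\downarrow0$.

For $0<r<1/2$, choose such a density $\rho_r$ with $\int m\rho_r^2/\xi^2\le r$, and put $c_r:=\int\rho_r/\xi$. Choose a second density $\tilde\rho_r$, supported in $|\xi|\le r/(1+|c_r|)$, with $c_r^2\int m\tilde\rho_r^2\le r$. Define
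$$f_r(t):=\int\sin((1+\xi)t)\Big(\frac{\rho_r(\xi)}\xi-c_r\tilde\rho_r(\xi)\Big)d\xi.$$
Then $f_r\in L_2$ and $\|f_r\|_{1-M}^2\le4\pi r$.

The factor in large parentheses has integral zero, so we may subtract $\sin t$ from $\sin((1+\xi)t)$. The term containing $\tilde\rho_r$ is then at most $r|t|$ in modulus. Consequently $|f_r(t)|\le2|t|$, and $f_r(t)\to t\cos t$ pointwise as $r\to0$. Thus $|f_r|\to|t\cos t|$ as tempered distributions.

By (12), $\|\,|f_r|\,\|_M\to0$. Since $M\ge1/2$ near $\omega=1$, the Fourier transform of $|t\cos t|$ must vanish near that point. On the other hand, the Fourier series of $|\cos t|$ shows that on $(0,2)$ this transform is the continuous function
$$-\frac4\pi\sum_{l\in\mathbb Z}\frac{(-1)^l}{(1-4l^2)(\omega-2l)^2}.$$
At $\omega=1$, the term $l=0$ of the sum is one, and the terms $l=\pm1$ are positive. The remaining terms have total modulus at most $\sum_{|l|\ge2}(4l^2-1)^{-1}=1/3$. The transform is therefore nonzero at $\omega=1$, a contradiction. ∎
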